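\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The price of resisting cheating mutants\\ for consumers of an exhaustible resource}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the seasonal model studied by Bernhard, Grognard, Mailleret and
Akhmetzhanov, identical consumers divide their time between feeding on an
exhaustible resource and laying eggs. The best common strategy can be invaded
by a rare mutant, and the uninvadable strategy wastes resource. We ask how far
the two requirements can be reconciled within one season.

We first compute the price of anarchy exactly, for every depletion rate, in the
worst case over the season length and the initial energy. It is
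$\e^{a\bar t}$, where $a$ is the rate of energy decay and $\bar t$ is the age
at first reproduction of an uninvadable population that starts a long season
without reserves. It never exceeds $2$, and tends to $2$ when depletion is slow.

We then suppose that a mutant forfeits a fraction $s$ of its eggs. For all
values of the parameters, we construct a strategy that no such mutant can beat
and that yields at least the fraction $(1+\sqrt s)/2$ of the collective optimum.
A lower bound on the loss of every resistant strategy shows that, for each $s$,
no larger fraction can be guaranteed uniformly in the parameters. For a fixed
depletion rate and $0<s<1$, we determine the worst-case loss within a factor
$3$, and asymptotically in three regimes.

\medskip\noindent
\textbf{Key-words:} Differential Games, Resource-Consumer Model,
Evolutionarily Stable Strategy, Price of Anarchy, Approximate Equilibrium
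\end{abstract}

\section{Introduction}
\subsection{Context and contribution}

Optimal control is the classical tool for predicting how an organism should
schedule growth and reproduction \cite{PS}. When many organisms draw on the
same resource, the schedule that is best for the population need not be the one
that selection retains. This is one form of the tragedy of the commons
\cite{RBK}.

Akhmetzhanov, Grognard and Mailleret \cite{AGM} introduced a seasonal
consumer-resource model in which this conflict can be examined in detail, and
found its collective optimum. Bernhard, Grognard, Mailleret and Akhmetzhanov
\cite{BGMA} showed that this optimum can be invaded, and built an uninvadable
strategy around a second singular arc. The companion paper \cite{AGMB} computes
the best reply of a mutant to the cooperating population and follows the
invasion over many seasons. To our knowledge, these works give no bound on the
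cost of uninvadability that is uniform in the data, and they do not say what
other strategies could achieve.

The ratio of the optimal payoff to the equilibrium payoff is known as the price
of anarchy \cite{KP}. It has been studied in linear-quadratic differential
games \cite{BZ} and mean field games \cite{CGT}, and it is at most $2$ in the
utility games of Vetta \cite{Vetta}. Passages between the cooperative and
competitive regimes of a mean field model are studied in \cite{CDDL}. Our
second question is borrowed from Christodoulou, Koutsoupias and Spirakis
\cite{CKS}, who found how the efficiency of the best approximate equilibrium of
a nonatomic linear congestion game depends on the approximation factor. In
those games the optimum is itself an equilibrium up to a factor $2$. In the
present model no finite factor suffices for all season lengths.

Our contribution is as follows. Say that a strategy is $s$-uninvadable if it
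resists every rare mutant that loses a fraction $s$ of its eggs, for instance
through policing. The case $s=0$ is that of \cite{BGMA}.
\begin{itemize}
\item We join the two singular arcs of \cite{BGMA} by a one-parameter family of
arcs. The corresponding strategies are $s$-uninvadable
(Theorem~\ref{th:inv}). We compute their worst-case efficiency exactly, and it
is at least $(1+\sqrt s)/2$ (Theorem~\ref{th:eff}).
\item For $s=0$, this gives in closed form the worst price of anarchy at each
depletion rate (Theorem~\ref{th:poa}).
\item No choice of strategies improves the constant $(1+\sqrt s)/2$ uniformly
in the parameters (Theorem~\ref{th:low}).
\end{itemize}
Thus an uninvadable population always lays at least half as many eggs as a
cooperating one. A penalty of $1\%$ raises the guarantee to $55\%$, whereas a
guarantee of $90\%$ requires a penalty of $64\%$.

The proofs remove the control from the criterion by subtracting an exact
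derivative. This device goes back to Miele \cite{Miele} and to the most rapid
approach paths of Spence and Starrett \cite{SS}. We apply it twice, once for
the mutant and once for the population.

\subsection{The model}

In the model of \cite{AGM,BGMA}, the energy $p$ of a consumer and the resource
$n$ obey $\dot p=-ap+bnu$ and $\dot n=-cnu$, where $u$ is the share of time
spent feeding. A change of units gives $a=b=1$ and $n(0)=1$. It replaces $c$ by
$c/a$ and the season length $T$ by $aT$, and leaves all ratios of fitnesses
unchanged. The data are therefore $c>0$, $T>0$ and $x_0\ge0$, with
\begin{equation}\label{dyn}
\dot p=-p+nu,\qquad \dot n=-cnu,\qquad p(0)=x_0,\quad n(0)=1 .
\end{equation}
A \emph{strategy} is a measurable map $u:[0,T]\to[0,1]$, common to all
residents. Its fitness and the collective optimum are
\[
J(u)=\int_0^T(1-u)p\,\d t,\qquad J^\star=\sup_u J(u)>0 .
\]
The ratio $x=p/n$ satisfies
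\begin{equation}\label{xdot}
\dot x=-x+(1+cx)u .
\end{equation}
We shall often use that $x(t)$ is nondecreasing with respect to the control and
to the initial state.

A rare mutant with strategy $u_m$ does not affect $n$. Its energy and fitness
are given by
\[
\dot p_m=-p_m+nu_m,\quad p_m(0)=x_0,\qquad
J_m(u,u_m)=\int_0^T(1-u_m)p_m\,\d t ,
\]
and we write $x_m=p_m/n$. For $s\in[0,1]$, the strategy $u$ is
\emph{$s$-uninvadable} if
\begin{equation}\label{def}
(1-s)\,J_m(u,u_m)\le J(u)\qquad\text{for every }u_m .
\end{equation}
For $s=0$ we simply say \emph{uninvadable}. This is the Wardrop condition of
\cite{BGMA}. The worst-case loss imposed by (\ref{def}) is
\[
\delta(c,s)=\sup_{T>0,\;x_0\ge0}\ \inf\Big\{1-\frac{J(u)}{J^\star}\ :\
u\text{ is $s$-uninvadable}\Big\}.
\]
Throughout, we set
\[
z=\frac{1-\sqrt s}{2}\in\Big[0,\frac12\Big],\qquad\text{so that}\qquad
4z(1-z)=1-s .
\]

\section{Between the collective optimum and the ESS}
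\subsection{Three expressions of the fitness}

Let $\Lambda(t)=1-\e^{-(T-t)}$. The derivative of $\Lambda p_m$ is
$-p_m+\Lambda nu_m$. Hence
\begin{equation}\label{id0}
\int_t^T(1-u_m)p_m\,\d\tau=\Lambda(t)p_m(t)+\int_t^T nu_m(\Lambda-x_m)\,\d\tau .
\end{equation}
Next, let $k=1-cu/2$. From $\dot x_m=-x_m+u_m+cux_m$ we get
\begin{equation}\label{id1}
(1-u_m)p_m=n\,(x_m-kx_m^2)-\frac{\d}{\d t}\Big(\frac{nx_m^2}{2}\Big).
\end{equation}
Both identities apply to the resident, with $u_m=u$.

For the third one, let $E=p+n/c$ be the energy held by a consumer or still
available to it, and put
\[
y(x)=\frac{cx}{1+cx},\qquad \ell(x)=\frac{\ln(1+cx)}{c},\qquad
H(x)=\ell(x)-\frac{x}{1+cx}.
\]
Then $p=y(x)E$ and $\dot E=-p$. Also $0\le\ell(x)\le x$, and $H'(x)=xy'(x)$, so
that $H\ge0$. By (\ref{xdot}), the derivative of $EH(x)$ is $p\,(u-\ell(x))$.
Therefore
\begin{equation}\label{id2}
(1-u)p=p\,(1-\ell(x))-\frac{\d}{\d t}\big(EH(x)\big).
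\end{equation}

These formulas suggest the construction. By (\ref{id2}), the population
converts energy into eggs most efficiently when $x$ is small. By (\ref{id1}),
if $k>0$, the resident earns the fraction $4kx(1-kx)$ of the largest integrand
available to a mutant. We shall therefore let the residents cooperate as long
as $kx\ge z$, and impose $kx=z$ otherwise.

\subsection{Field of trajectories}
\subsubsection{The singular arcs}

For $x>0$, define
\[
w_z(x)=\min\Big\{\frac{2x}{2+cx},\ \frac{2(x-z)}{cx}\Big\}.
\]
With $u=w_z(x)$ we have
\begin{align}
kx&=\max\Big\{\frac{2x}{2+cx},\ z\Big\},\label{kx}\\
\dot x&=f_z(x):=\min\Big\{\frac{cx^2}{2+cx},\
\frac{x(2+cx)-2z(1+cx)}{cx}\Big\}.\label{fz}
\end{align}
In these three formulas, the first entry is active exactly when
$2x/(2+cx)\ge z$. The function $f_z$ is locally Lipschitz on $(0,\infty)$ and
has the sign of $x-\bar x$, where
\begin{equation}\label{xbar}
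\bar x=\frac{cz-1+\sqrt{1+c^2z^2}}{c},\qquad\text{that is,}\qquad
z=\bar x\,\frac{2+c\bar x}{2+2c\bar x}.
\end{equation}
These relations give
\begin{equation}\label{facts}
z\le\bar x<1,\qquad \frac{2\bar x}{2+c\bar x}\le z,\qquad
\Big(1-\frac c2\Big)\bar x\le z,\qquad
\ell(\bar x)=\frac{\arsinh(cz)}{c}\le z .
\end{equation}

Let $\hat t=T-\ln2$, and let $\xi_z$ be the solution of
\[
\dot\xi_z=f_z(\xi_z)\quad\text{on }(-\infty,\hat t\,],\qquad \xi_z(\hat t)=1/2 .
\]
It is positive, lies between $1/2$ and $\bar x$, and tends to $\bar x$ as
$t\to-\infty$. It is nonincreasing if $\bar x\ge1/2$. It is increasing and
larger than $\bar x$ if $\bar x<1/2$. Since $f_z\le f_0$, we have
$\xi_z\ge\xi_0$.

As $z\le\xi_z<1$, the control $w_z(\xi_z)$ lies in $[0,1)$, so the arc is a
feasible trajectory. By (\ref{kx}) and (\ref{facts}),
\begin{equation}\label{band}
z\le kx\le 1/2\qquad\text{along the arc.}
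\end{equation}

For $z=0$ the control is $2x/(2+cx)$, and we recover the cooperative arc. For
$z=1/2$, the second inequality in (\ref{facts}) shows that the control is
$(2x-1)/(cx)$ all along, and we recover the uninvadable arc of \cite{BGMA}.

\subsubsection{Switch line and tributaries}

Extend $\xi_z$ to $[\hat t,T]$ by the switch line $\xi_z=\Lambda$. The strategy
$u_z$ is the control generated by the feedback
\[
u=\begin{cases}
1&\text{if }x<\xi_z(t),\\
w_z(x)&\text{if }x=\xi_z(t)\text{ and }t<\hat t,\\
0&\text{otherwise.}
\end{cases}
\]
A trajectory with $u=1$ can only cross the curve $\xi_z$ strictly upwards. A
trajectory with $u=0$ issued from a point $(t_2,x_2)$ of the switch line
satisfies
\[
(x-\Lambda)(t_2+\tau)=x_2\e^{-\tau}+(1-x_2)\e^{\tau}-1 .
\]
This is nonnegative for $\tau\ge0$ because $x_2\le1/2$, and for all real $\tau$
if $t_2=\hat t$.

Let $x^-$ and $x^+$ be the trajectories issued from $x_0$ with $u\equiv0$ and
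$u\equiv1$. There are three cases.
\begin{description}
\item[(S)] $\hat t\ge0$ and $x^-(\hat t)\le1/2\le x^+(\hat t)$. The control is
constant, equal to $0$ or $1$, until the arc is reached at a time
$t_1\in[0,\hat t\,]$. The arc is followed until $t_2=\hat t$, and $u=0$
afterwards.
\item[(B)] Either $\hat t\ge0$ and $x^+(\hat t)<1/2$, or $\hat t<0$ and
$x_0\le\Lambda(0)$. Then $u=1$ until the switch line is reached at a time
$t_1=t_2$, and $u=0$ afterwards.
\item[(R)] Either $\hat t\ge0$ and $x^-(\hat t)>1/2$, or $\hat t<0$ and
$x_0>\Lambda(0)$. Then $u\equiv0$, and we set $t_1=t_2=0$.
\end{description}
The case does not depend on $z$, and in cases (B) and (R) neither does $u_z$.
In all cases,
\begin{equation}\label{end}
u=0\text{ and }x\ge\Lambda\text{ on }[t_2,T];\qquad
x(t_2)=\Lambda(t_2)\le\tfrac12\text{ in cases (S) and (B).}
\end{equation}
The strategy $u_0$ is the collective optimum of \cite{AGM,BGMA}, so that
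$J(u_0)=J^\star$. Appendix~\ref{app:opt} gives a direct verification.

\subsection{Resistance to invasion}

\begin{theorem}\label{th:inv}
For all $c>0$, $T>0$, $x_0\ge0$ and $s\in[0,1]$, the strategy $u_z$ is
$s$-uninvadable.
\end{theorem}

\subsubsection*{Proof of the theorem}
Let the residents use $u=u_z$, and let $u_m$ be arbitrary.

\paragraph{End of the season}
On $[t_2,T]$ the resource is constant, and $h=x_m-x$ satisfies $u_m=\dot h+h$.
By (\ref{end}),
\[
\int_{t_2}^T u_m(\Lambda-x_m)\,\d t\le-\int_{t_2}^T(\dot h+h)h\,\d t
\le\frac{h(t_2)^2}{2}.
\]
In case (R), $h(t_2)=0$, and (\ref{id0}) gives $J_m\le\Lambda(0)x_0=J$, as
required. In the other cases, (\ref{id0}) bounds the mutant's eggs after $t_2$
by the value at $t_2$ of
\[
n\big(xx_m+\tfrac12h^2\big)=\tfrac12n\,(x^2+x_m^2).
\]
Write $g(r)=r-kr^2$, which depends on time through $k$. Integrating (\ref{id1})
on $[0,t_2]$, we obtain
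\begin{equation}\label{Jmbound}
J_m(u,u_m)\le\frac{x_0^2}{2}+\frac{n(t_2)x(t_2)^2}{2}
+\int_0^{t_2}n\,g(x_m)\,\d t ,
\end{equation}
with equality for $u_m=u$.

\paragraph{Beginning of the season}
We choose $t_0\in[0,t_1]$ such that $g(x_m)\le g(x)$ on $[0,t_0)$. If $t_1=0$,
take $t_0=0$.

If the residents start with $u=1$, take $t_0=t_1$. On $[0,t_0)$ we have
$0\le x_m\le x\le\max\{1/2,\bar x\}$ and $k=1-c/2$. Thus $kx\le1/2$ by
(\ref{facts}), and $g$ is nondecreasing on $[0,x]$.

If they start with $u=0$, let $t_0$ be the smaller of $t_1$ and the first time
at which $x\le1/2$. On $[0,t_0)$ we have $x_m\ge x\ge1/2$ and $k=1$, and $g$ is
nonincreasing on $[x,\infty)$.

\paragraph{Middle of the season}
On $(t_0,t_2)$ we have $k>0$ and $z\le kx\le1/2$. On the arc, this follows from
(\ref{kx}) and (\ref{band}). On $(t_0,t_1)$, it follows from $k=1$ and
$z\le\xi_z\le x\le1/2$. Hence
\[
g(x)=\frac{kx(1-kx)}{k}\ge\frac{z(1-z)}{k}=\frac{1-s}{4k}\ge(1-s)\,g(x_m).
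\]
Finally, let
\[
C=\frac{x_0^2}{2}+\int_0^{t_0}n\,g(x)\,\d t+\frac{n(t_2)x(t_2)^2}{2}.
\]
By (\ref{id1}), the first two terms add up to
$\int_0^{t_0}(1-u)p\,\d t+\frac12n(t_0)x(t_0)^2$, so $C\ge0$. Then
(\ref{Jmbound}) yields
\[
(1-s)J_m(u,u_m)\le(1-s)C+\int_{t_0}^{t_2}n\,g(x)\,\d t\le J(u).
\qquad\square
\]

\subsection{Efficiency}

Let $\bar t$ be the time needed to go from $x=0$ to $x=\bar x$ with $u=1$, and
put
\begin{equation}\label{eta}
\eta(c,s)=\e^{-\bar t}=\big(1+(c-1)\bar x\big)^{-1/(c-1)},
\end{equation}
to be read as $\e^{-\bar x}$ when $c=1$.

\begin{theorem}\label{th:eff}
For all $c>0$, $T>0$, $x_0\ge0$ and $s\in[0,1]$,
\begin{equation}\label{chain}
\frac{J(u_z)}{J^\star}\ \ge\ \eta(c,s)\ \ge\ 1-\frac{\arsinh(cz)}{c}\ \ge\
\frac{1+\sqrt s}{2}.
\end{equation}
For $x_0=0$, the ratio $J(u_z)/J^\star$ tends to $\eta(c,s)$ as $T\to\infty$.
\end{theorem}

\subsubsection*{Proof of the theorem}
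The case $z=0$ is the optimality of $u_0$. Assume $z>0$, and write
$\varepsilon=\ell(\bar x)\le1/2$.

\paragraph{The feeding phase}
Start from $x_0=0$ with $u=1$. Then $n=\e^{-ct}$ and $\dot x=\e^{(c-1)t}$.
Since $cE=n(1+cx)$,
\begin{equation}\label{feed}
cE\,\frac{\d}{\d t}\ell(x)=n\dot x=\e^{-t}.
\end{equation}
As $cE\le1$, integration on $[0,\bar t\,]$ gives
$1-\e^{-\bar t}\le\varepsilon$. With (\ref{facts}), this proves the last two
inequalities of (\ref{chain}). The first one is clear in cases (B) and (R),
where $u_z=u_0$. We now consider case (S).

\paragraph{Comparison of the arcs}
We claim that
\begin{equation}\label{arcs}
1-\ell(\xi_z(t))\ge(1-\varepsilon)\big(1-\ell(\xi_0(t))\big)
\qquad\text{for all }t\le\hat t .
\end{equation}
If $\bar x\ge1/2$, then $\ell(\xi_z)\le\varepsilon$ and the claim follows.

Suppose that $\bar x<1/2$. Put $L=c\,\ell(\xi_z)$, $L_0=c\,\ell(\xi_0)$, and
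\[
Y=L-c\varepsilon>0,\qquad Y_0=(1-\varepsilon)L_0 .
\]
The claim reads $Y\le Y_0$. Since $\xi_z$ is increasing, there is a time
$t^\sharp\le\hat t$ such that the first entry of (\ref{fz}) is active after
$t^\sharp$ and the second one before. On $[t^\sharp,\hat t\,]$ we have
$\xi_z=\xi_0\le1/2$, so (\ref{arcs}) holds there. For $t<t^\sharp$, using
$\sinh(c\varepsilon)=cz$,
\[
\dot Y=\frac{2\big(\sinh L-\sinh(c\varepsilon)\big)}{\e^{L}-1}
\ge\frac{\e^{L}-\e^{c\varepsilon}}{\e^{L}}=1-\e^{-Y}.
\]
On the other hand,
\[
\dot L_0=\frac{c^2\xi_0^2}{(1+c\xi_0)(2+c\xi_0)}\le1-\e^{-L_0},
\]
and the concavity of $r\mapsto1-\e^{-r}$ gives $\dot Y_0\le1-\e^{-Y_0}$. Thus,
before $t^\sharp$, the difference $Y-Y_0$ increases whenever it is positive. It
is nonpositive at $t^\sharp$, hence at all earlier times. This proves
(\ref{arcs}).

\paragraph{Reduction to zero initial energy}
The dynamics and the criterion are homogeneous of degree one in $(p,n)$, and
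the feedback depends only on $(T-t,x)$. We may therefore move the origin of
time and renormalize $n$.

If $x_0>\xi_z(0)$, then $u_z=u_0=0$ on $[0,t_1)$, because $\xi_0\le\xi_z$. The
two strategies lay the same eggs there and reach the same state. It suffices to
prove the bound for the season that begins at $t_1$, on the arc.

If $0<x_0\le\xi_z(0)$, follow the trajectory with $u=1$ backwards from
$(0,x_0)$. It stays below $\xi_z$, and it reaches $x=0$ in finite time, since
$\dot x\ge\min\{1,c\}$ for $x\in[0,1]$. Let the season begin at that time. The
strategy $u_z$ lays no egg in the added period, so its fitness is unchanged,
while the optimum cannot decrease. Hence we may assume $x_0=0$.

\paragraph{A correlation inequality}
On $[0,\hat t\,]$ the trajectories of $u_z$ and $u_0$ are now
\[
x=\min\{x^+,\xi_z\},\qquad x^\star=\min\{x^+,\xi_0\}.
\]
Thus $x^\star\le x$, and $x^\star$ is nondecreasing. Let
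\[
q(t)=cE(t)=\exp\Big(-\int_0^ty(x)\,\d\tau\Big),
\]
and let $\nu$ be the probability measure on $[0,\hat t\,]$ made of the density
$-\dot q$ and of an atom of mass $q(\hat t)$ at $\hat t$. Define
\[
r(t)=1-\ell(x(t))\quad\text{for }t<\hat t,\qquad
r(\hat t)=\tfrac12y(\tfrac12)-H(\tfrac12)=\tfrac12-\ell(\tfrac12).
\]
Define $q^\star$, $\nu^\star$ and $r^\star$ in the same way from $x^\star$. The
eggs laid after $\hat t$ amount to $p(\hat t)/2$, so that (\ref{id2}) gives
\begin{equation}\label{repr}
cJ(u_z)=\int r\,\d\nu,\qquad cJ^\star=\int r^\star\,\d\nu^\star .
\end{equation}
The function $r^\star$ is nonincreasing, with values in $[0,1]$. Moreover
$\nu([t,\hat t\,])=q(t)\le q^\star(t)=\nu^\star([t,\hat t\,])$ for every $t$.
Consequently
\begin{equation}\label{dom}
\int r^\star\,\d\nu\ge\int r^\star\,\d\nu^\star=cJ^\star .
\end{equation}

Let $t'=\min\{t_1,\bar t\}$ and $\beta(t)=1-\ell\big(x^+(\min\{t,t'\})\big)$.
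This function is also nonincreasing, with values in $[0,1]$. An integration by
parts and (\ref{feed}) give
\begin{equation}\label{beta}
\int\beta\,\d\nu=1+\int_0^{t'}q\dot\beta\,\d t=\e^{-t'}\ge\e^{-\bar t}.
\end{equation}

We check that $r\ge\beta r^\star$. At $\hat t$ we have $r=r^\star$. For
$t<\hat t$ there are three possibilities.
\begin{itemize}
\item If $t\le t'$, then $r=\beta$.
\item If $t>t'$ and $\bar x\ge1/2$, then $t'=t_1$ and $x$ is nonincreasing
after $t_1$. Hence $r\ge\beta$.
\item If $t>t'$ and $\bar x<1/2$, then $t'=\bar t$ and $\beta=1-\varepsilon$.
Either $x^\star=x^+=x$, and $r=r^\star$. Or $x^\star=\xi_0$, and (\ref{arcs})
applies because $x\le\xi_z$.
\end{itemize}
By Chebyshev's integral inequality, two nonincreasing functions are
nonnegatively correlated under any probability measure. With (\ref{dom}) and
(\ref{beta}), this gives
\[
cJ(u_z)\ge\int\beta r^\star\,\d\nu\ge
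\int\beta\,\d\nu\int r^\star\,\d\nu\ge\e^{-\bar t}\,cJ^\star ,
\]
which completes the proof of (\ref{chain}).

\paragraph{Long seasons}
Let $x_0=0$. Every strategy satisfies $J\le\int_0^Tp\,\d t=1/c-E(T)$. A constant
control $u\in(0,1)$ gives $J=(1-u)(1/c-E(T))$, with $E(T)\to0$ as $T\to\infty$.
As $u$ may be arbitrarily small,
\begin{equation}\label{Jstar}
\lim_{T\to\infty}cJ^\star=1 .
\end{equation}
For large $T$ we are in case (S), and the trajectory of $u_z$ converges locally
uniformly to $\min\{x^+,\bar x\}$. On $[0,\hat t\,]$ it is at least
$\min\{x^+,z\}$, so $q$ decays exponentially, uniformly in $T$. By dominated
convergence, $cJ(u_z)$ in (\ref{repr}) tends to the integral (\ref{beta})
computed along the limit trajectory, with $t'=\bar t$. This integral is
$\e^{-\bar t}$. \hfill$\square$

\section{Limits to any improvement}
\subsection{The price of anarchy}

Without a penalty, the residents have no choice: $u_{1/2}$ is the only
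uninvadable strategy, as we check in Appendix~\ref{app:uniq}. Together with
Theorems~\ref{th:inv} and~\ref{th:eff}, this gives the following result.

\begin{theorem}\label{th:poa}
For every $c>0$,
\[
\sup_{T>0,\;x_0\ge0}\ \frac{J^\star}{J(u_{1/2})}
=\e^{\bar t}=\big(1+(c-1)\bar x\big)^{1/(c-1)}\le2,\qquad
\bar x=\frac{c-2+\sqrt{4+c^2}}{2c},
\]
with the value $\e^{\bar x}$ at $c=1$. The supremum is approached with $x_0=0$
and $T\to\infty$. Moreover $\delta(c,0)=1-\e^{-\bar t}$.
\end{theorem}

In that limit, $\bar t$ is the age at which the residents lay their first egg.
In the original units the price of anarchy is thus $\e^{a\bar t}$, the factor
by which a stock of energy decays during the juvenile period. It tends to $2$
as $c/a\to0$, equals $16/9$ for $c/a=3/2$ and $1+1/\sqrt2$ for $c/a=2$, and
tends to $1$ as $c/a\to\infty$. The largest relative losses therefore occur
when depletion is slow and the season is long.

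\subsection{A lower bound for all strategies}

For $s>0$ there are in general many $s$-uninvadable strategies, and they need
not follow any singular arc. A single mutant suffices to constrain them all.

Let $\psi(\theta)=(1-\theta)(\e^{c\theta}-1)/c$. We have $\psi(0)=0$ and, on
$[0,1/2]$,
\begin{equation}\label{psi}
\psi'(\theta)\ge(1-2\theta)\e^{c\theta},\qquad
\theta(1-\theta)\le\psi(\theta)\le\e^{c}\,\theta(1-\theta).
\end{equation}
For $s<1$, the equation $\psi(\theta)=z(1-z)$ therefore has a unique root in
$(0,z]$. We denote it by $\underline\delta(c,s)$.

\begin{theorem}\label{th:low}
Let $c>0$ and $0\le s<1$.
\begin{enumerate}
\item For $x_0=0$,
\[
\limsup_{T\to\infty}\ \sup\Big\{\frac{J(u)}{J^\star}:\
u\text{ is $s$-uninvadable}\Big\}\le1-\underline\delta(c,s).
\]
\item We have $\underline\delta(c,s)\le\delta(c,s)\le1-\eta(c,s)$. The ratio of
the upper bound to the lower bound is at most $3$. It tends to $1$ as $c\to0$
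or $c\to\infty$ with $s$ fixed, and as $s\to1$ with $c$ fixed.
\item The constant $(1+\sqrt s)/2$ is the best possible:
\[
\sup_{c>0}\delta(c,s)=\lim_{c\to0}\delta(c,s)=\frac{1-\sqrt s}{2}.
\]
\end{enumerate}
\end{theorem}

\subsubsection*{Proof of the theorem}
Let $x_0=0$, $T>1$, and let $u$ be $s$-uninvadable.

\paragraph{A mutant that feeds half of the time}
For $u_m\equiv1/2$, we have
\begin{equation}\label{half}
J_m(u,\tfrac12)=\frac12\int_0^Tp_m\,\d t=\frac14\int_0^T\Lambda n\,\d t .
\end{equation}
Both $\Lambda$ and $n$ are nonincreasing, and the mean of $\Lambda$ on $[0,T]$
is at least $1-1/T$. Chebyshev's inequality and (\ref{def}) then give
\begin{equation}\label{lowJ}
J(u)\ge z(1-z)\Big(1-\frac1T\Big)\int_0^Tn\,\d t>0 .
\end{equation}

\paragraph{The resident}
Let $A=\int_0^Tp\,\d t$, so that $0<A\le1/c$. Let $\theta>0$ be the mean of
$\ell(x)$ for the probability measure $p\,\d t/A$. Since $H(0)=0$ and $H\ge0$,
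(\ref{id2}) gives
\begin{equation}\label{upJ}
J(u)\le A(1-\theta).
\end{equation}
In particular $\theta<1$ and $cJ(u)\le1-\theta$.

Wherever $p>0$, we have $n=p/x=cp/(\e^{c\ell(x)}-1)$. The function
$l\mapsto c/(\e^{cl}-1)$ is convex on $(0,\infty)$. By Jensen's inequality,
\[
\int_0^Tn\,\d t\ge\frac{cA}{\e^{c\theta}-1}.
\]
Combining this with (\ref{lowJ}) and (\ref{upJ}), we find
\[
\psi(\theta)\ge z(1-z)\Big(1-\frac1T\Big).
\]
As $\psi$ is continuous and strictly increasing on $[0,1/2]$, it follows that
$\theta\ge\underline\delta-o(1)$ as $T\to\infty$, uniformly in $u$. With
(\ref{Jstar}), this proves the first assertion.

\paragraph{Comparison of the bounds}
The first assertion and Theorems~\ref{th:inv} and~\ref{th:eff} give
\[
\frac{\ln\big(1+cz(1-z)\big)}{c}\le\underline\delta\le\delta\le1-\eta
\le\frac{\arsinh(cz)}{c}\le z ,
\]
where the first inequality comes from the equation defining
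$\underline\delta$. For $v\ge0$ we have
\[
v+\sqrt{1+v^2}\le1+v+v^2/2\le(1+v/2)^3 .
\]
Taking $v=cz$ and using $1-z\ge1/2$ yields the factor $3$. The ratio of
$\arsinh(cz)$ to $\ln(1+cz(1-z))$ tends to $1$ as $c\to\infty$, and also as
$z\to0$. Finally, (\ref{psi}) gives
$\underline\delta(1-\underline\delta)\ge\e^{-c}z(1-z)$, so that
$\underline\delta\to z$ as $c\to0$. This proves the last two assertions.
\hfill$\square$

\medskip
In particular, for $x_0=0$ and any fixed $s<1$, the collective optimum fails to
be $s$-uninvadable in all sufficiently long seasons. We have not determined the
exact value of $\delta(c,s)$ for fixed $c$ and $0<s<1$.

\section{Further remarks}
\subsection{Penalties that follow the deviation}

Definition (\ref{def}) charges the mutant on all its eggs. The strategy $u_z$
comes from a feedback in $(T-t,x)$, so Theorem~\ref{th:inv} also applies to the
remainder of the season from any time on. It is therefore enough to charge the
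eggs laid after the mutant's first deviation. Resisting this weaker penalty
implies (\ref{def}), so Theorem~\ref{th:low} applies as well, and the optimal
constant is again $(1+\sqrt s)/2$.

\subsection{Mixed populations}

It is shown in \cite{BGMA} that a mixed strategy cannot be identified with a
mixed population. One may wonder whether a mixed population escapes our lower
bound. Let each individual $\omega$ of a probability space use its own strategy
$v_\omega$, jointly measurable in $(\omega,t)$. Let $u$ be the mean strategy,
which drives the resource, and let $F$ be the mean of $J_m(u,v_\omega)$.

Assume $c\le2$. Then $k\ge0$, and (\ref{id1}) shows that $J_m(u,\cdot)$ is
concave, because $x_m$ is affine in $u_m$. Hence $F\le J(u)$. If no mutant with
penalty $s$ exceeds $F$, then the common strategy $u$ is $s$-uninvadable and at
least as productive. Thus mixed populations obey the same lower bound when
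$c\le2$. Since the constant $(1+\sqrt s)/2$ is reached as $c\to0$, they cannot
improve it.

\subsection{A resource that grows back}

Our guarantee depends on the resource being exhaustible. Replace the second
equation of (\ref{dyn}) by $\dot n=(\rho-cu)n$, with $0<\rho<c(1-s)/4$, and let
$x_0=0$. Formula (\ref{half}) is unchanged. An integration by parts gives
$-\int_0^T\Lambda\dot n\,\d t\le1$. Every $s$-uninvadable strategy then
satisfies
\[
cJ(u)\le c\int_0^T\Lambda nu\,\d t=\int_0^T\Lambda(\rho n-\dot n)\,\d t
\le1+4\rho\,J_m(u,\tfrac12)\le1+\frac{4\rho}{1-s}\,J(u).
\]
Its fitness is thus bounded independently of $T$. A population that uses $u=0$
until $T-1$ and $u=1/2$ afterwards lays a fixed positive multiple of
$\e^{\rho T}$ eggs. Hence $J(u)/J^\star=O(\e^{-\rho T})$ for all
$s$-uninvadable strategies. With an arbitrarily small regrowth rate, no
positive fraction of the optimum can be guaranteed.

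\appendix
\section{The two extreme strategies}

Both strategies were obtained in \cite{AGM,BGMA} by constructing fields of
extremals. We verify here the two global properties used above.

\subsection{Optimality of $u_0$}\label{app:opt}

Plain letters refer to $u=u_0$, and letters with a tilde to an arbitrary
strategy $\tilde u$. We write $y=y(x)$ and $\tilde y=y(\tilde x)$.

\paragraph{After $t_2$}
Let
\[
D=H(\tilde x)-H(x)-x(\tilde y-y)=\int_x^{\tilde x}(r-x)y'(r)\,\d r\ge0 .
\]
On $[t_2,T]$ we have $\dot x=-x$, and therefore
$\dot D=(\tilde x-x)\dot{\tilde y}+x(\tilde y-y)$. Moreover,
\[
\tilde E\,\dot{\tilde y}=\tilde n\tilde u-\tilde E\tilde y(1-\tilde y),\qquad
x(\tilde y-y)=(\tilde x-x)\,y\,(1-\tilde y).
\]
Using $x\ge\Lambda$, we obtain
\[
\frac{\d}{\d t}(\tilde ED)=\tilde n\tilde u(\tilde x-x)-\tilde pD
-\tilde E(1-\tilde y)(\tilde x-x)(\tilde y-y)
\le\tilde n\tilde u(\tilde x-\Lambda).
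\]
By (\ref{id0}), it follows that
\begin{equation}\label{tail}
\int_{t_2}^T(1-\tilde u)\tilde p\,\d t\le
\big[\tilde E\,(\Lambda\tilde y+D)\big](t_2).
\end{equation}
In case (R), $D(0)=0$ and this reads $J(\tilde u)\le\Lambda(0)x_0=J(u_0)$.

\paragraph{Before $t_2$}
In cases (S) and (B), define $G(t)$ by
\[
\int_t^T(1-u)p\,\d\tau=E(t)\big(G(t)+H(x(t))\big).
\]
By (\ref{end}), $G=xy-H(x)=x-\ell(x)$ at $t_2$. The right side of (\ref{tail})
is then $\tilde E\,(G+H(\tilde x))$, taken at $t_2$. Put
$\phi(r,G)=y(r)(1-\ell(r)-G)$. Identity (\ref{id2}) gives $\dot G=-\phi(x,G)$,
and then
\[
(1-\tilde u)\tilde p+\frac{\d}{\d t}\Big[\tilde E\big(G+H(\tilde x)\big)\Big]
=\tilde E\,\big[\phi(\tilde x,G)-\phi(x,G)\big].
\]
If the right side is nonpositive on $[0,t_2]$, integration yields
$J(\tilde u)\le J(u_0)$.

To check this, let $S=G-1+x+\ell(x)$. Direct calculations give
\begin{gather*}
\frac{\partial\phi}{\partial r}(r,G)=y'(r)\big[x+\ell(x)-r-\ell(r)-S\big],\\
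\dot S=yS+(2+cx)u-2x,\qquad S(t_2)=2x(t_2)-1\le0 .
\end{gather*}
In case (S), $S$ vanishes at $\hat t$ and hence along the whole arc, where
$\phi(\cdot,G)$ is thus maximal at $x$.

On an initial phase with $u=1$, we have $x<1$, so $\dot S>yS$. Since
$S(t_1)\le0$, we get $S\le0$. Then $\phi(\cdot,G)$ is nondecreasing on $[0,x]$,
and $\tilde x\le x$.

On an initial phase with $u=0$, we are in case (S). Here $\dot S\le yS$ and
$S(t_1)=0$, so $S\ge0$. Then $\phi(\cdot,G)$ is nonincreasing on $[x,\infty)$,
and $\tilde x\ge x$. In every case $\phi(\tilde x,G)\le\phi(x,G)$.

\subsection{Uniqueness of the uninvadable strategy}\label{app:uniq}

Let $u$ be uninvadable, and let $\dot\lambda=\lambda-1+u$ with $\lambda(T)=0$.
Then $0\le\lambda\le\Lambda<1$. The derivative of $J_m(u,\cdot)$ at $u$ in the
direction $v$ is $\int_0^Tn\sigma v\,\d t$, where $\sigma=\lambda-x$. Since $u$
maximizes $J_m(u,\cdot)$, we have, almost everywhere, $u=1$ where $\sigma>0$
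and $u=0$ where $\sigma<0$. Also,
\begin{equation}\label{sig}
\frac{\d}{\d t}\big(\e^{-t}\sigma\big)=\e^{-t}\,(2x-1-cxu).
\end{equation}
We have $\sigma(T)=-x(T)<0$. Indeed, $x(T)=0$ would force $x\equiv0$ and
$u\equiv0$, and then $\sigma=\Lambda>0$ on $[0,T)$, a contradiction.

Consider a component of $\{\sigma\ne0\}$ whose left end $t^\circ$ is a zero of
$\sigma$. Suppose first that $\sigma>0$ on it. Then $u=1$, and $x$ increases,
since $x(t^\circ)=\lambda(t^\circ)<1$. By (\ref{sig}), $(2-c)x-1$ is positive
at times arbitrarily close to $t^\circ$. So $c<2$, and this quantity is positive
on the whole component. Then $\sigma$ never returns to zero, which contradicts
$\sigma(T)<0$.

Hence $\sigma<0$ on the component, $u=0$, and $x$ is nonincreasing. By
(\ref{sig}), $2x-1$ is negative at times arbitrarily close to $t^\circ$, and so
on the whole component. Therefore $x(t^\circ)\le1/2$, and the component extends
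to $T$.

It follows that the zero set of $\sigma$ is empty or is an interval
$[t_1,t_2]$. If it is empty, then $u\equiv0$ and $x>\lambda=\Lambda$
throughout. This is case (R).

Otherwise, $u=0$ after $t_2$ and $x(t_2)=\Lambda(t_2)\le1/2$, so
$t_2\ge\hat t$. If $t_1<t_2$, then (\ref{sig}) gives $cxu=2x-1$ almost
everywhere on $[t_1,t_2]$. Thus $x\ge1/2$ there, $t_2=\hat t$, and
$x=\xi_{1/2}$ on this interval. Whether or not $t_1<t_2$, the point
$(t_1,x(t_1))$ lies on the curve $\xi_{1/2}$, and $u$ follows our feedback from
then on.

If $t_1>0$, the control is constant on $[0,t_1)$. If it is $1$, then
$x<\xi_{1/2}$ there, since such trajectories cross the curve upwards. If it is
$0$, then $\sigma$ reaches zero from below, so $x(t_1)\ge1/2$ by (\ref{sig}),
and $t_1\le\hat t$. Before $t_1$, the function $\e^tx$ is constant and
$\e^t\xi_{1/2}$ is strictly increasing, so $x>\xi_{1/2}$. In all cases,
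$u=u_{1/2}$ almost everywhere.

\end{document}
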